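\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Var}{\mathrm{Var}}

\title{\bf True integer-valued time series: classification and a sharp tail threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Count time series built by thinning share a basic property with real autoregressions: a sum of independent copies is forecast as well from its own past as from the pasts of all the summands. We call this property additivity and ask how far it extends to series on $\Z$. We classify the stationary integer-valued additive processes that have finite variance, trivial remote past and at least one light tail, with no Markov or parametric assumption. They are exactly the finite integer moving averages of iid sequences and of compound autoregressive count processes. In particular, an additive process of finite order that is unbounded in both directions and has an exponential tail must be iid. With slightly heavier tails, we construct additive autoregressions on $\Z$ for all causal coefficients. They have explicit likelihoods, are closed under independent sums and differences, and have exactly the moments of real autoregressions. For nondecreasing $\omega$, the tail bound $e^{-\omega(x)}$ is attainable if and only if $\int_1^\infty\omega(x)x^{-2}dx<\infty$. We apply these results to the skew true INAR(1) process.
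\end{abstract}

\section{Introduction}

Autoregressions for counts go back to the thinning operator of \citet{sv79} and the INAR(1) models of \citet{mck85} and \citet{aa87}. Their theory rests on the distributive law $\alpha\circ(x+y)\stackrel{d}{=}\alpha\circ x+\alpha\circ y$, with independent terms on the right. Because of this law, the predictive distribution of a sum of independent copies depends on their pasts only through the past of the sum. We call a process with this property \emph{additive}. The INAR($p$) model of \citet{dl91}, the linear INGARCH model of \citet{flo06}, the NGINAR(1) model of \citet{rbn09} and the INAR($\infty$) model of \citet{kir16} are additive. So is every real causal and invertible ARMA process with iid noise.

No comparable theory has emerged for series taking both signs. The proposals include signed thinning \citep{kp08}, rounding \citep{ky09}, mean-preserving rounding \citep{wz24} and mixtures of positive and negative components \citep{afg26}. Reviewing the earlier model classes, \citet{wz24} find none of them entirely satisfactory. The most direct attempt to carry the distributive law over to $\Z$ is the true INAR(1) process of \citet{free10} and its skew version, the STINAR(1) process of \citet{bb13}. There, the thinning of a difference $X-Y$ of latent counts is defined as the difference of their thinnings. The law of the result depends on both $X$ and $Y$, however, and not just on $X-Y$. This raises the question of which time series on $\Z$ can have the structure that thinning gives to counts.

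Additivity has been studied in other settings. \citet{sw73} and \citet{dfs03} use versions of it to characterize branching and affine Markov processes in continuous time, and \citet{kl18} study affine processes on compact state spaces. The discrete-time counterparts are the compound autoregressions of \citet{dgj06}. \citet{kohn82} asks the corresponding question for linear forecasts of aggregates. The closest classification on the integers that we know is that of \citet{wb21}. It concerns nonnegative, reversible, infinitely divisible chains of order one, and its proof uses the Markov property of their convolution roots.

In this paper we allow both signs and infinite memory. We assume stationarity, finite variance and a trivial remote past. We say that $Z$ has a \emph{light tail} if
\begin{equation}\label{light}
\int_1^\infty\frac{\log P(Z_t>x)}{x^2}\,dx=-\infty\qquad\mbox{or}\qquad\int_1^\infty\frac{\log P(Z_t<-x)}{x^2}\,dx=-\infty,
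\end{equation}
where $\log0=-\infty$. An exponential moment on one side is enough. Our main results are the following.
\begin{itemize}
\item {\it Complete classification under a light tail.} Such a process is additive if and only if it is a finite moving average, with integer coefficients, of an iid sequence or of a single compound autoregressive count process (Theorem \ref{class}). Thus differencing a count series, and its finite-filter analogues, exhaust the possibilities beyond moving averages of noise.
\item {\it True autoregressions on $\Z$.} For every causal AR($p$) polynomial there is an additive Markov chain of order $p$ with support $\Z$, explicit transition probabilities and all the joint moments of a real AR($p$) process. For fixed coefficients the class is closed under independent sums and differences (Propositions \ref{blinar} and \ref{tails}).
\item {\it A sharp threshold.} For nondecreasing $\omega$, a dependent additive process of finite order, unbounded in both directions and with tails $O(e^{-\omega(x)})$, exists if and only if $\int_1^\infty\omega(x)x^{-2}dx<\infty$ (Theorem \ref{threshold}). For example, the bound $\exp\{-x/(\log x)^{\gamma}\}$ is attainable exactly when $\gamma>1$.
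\item {\it A sign restriction.} If infinite memory is allowed, a light-tailed additive process that is unbounded in both directions can have conditional mean $\alpha_0+\alpha Z_{t-1}$, $|\alpha|<1$, exactly when $\alpha\le0$ (Theorem \ref{sign}). So no model with the marginals and the regression of the STINAR(1) process is additive.
\end{itemize}

Section \ref{sec2} defines additivity and constructs the new autoregressions. Section \ref{sec3} develops the main tool, a description of the nonnegative additive functionals of a process. The classification and the threshold are proved in Section \ref{sec4}. Section \ref{sec5} treats first-order regressions and the STINAR(1) process.

\section{BLINAR($p$) process}\label{sec2}

We first fix the notation, and then introduce the band-limited integer-valued autoregression, abbreviated BLINAR. We write $\N=\{0,1,\ldots\}$ and denote the backshift operator by $B$. Processes are indexed by $\Z$ and strictly stationary, and $\sigma$-fields are completed.

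For an integer-valued process $Z$, let $\F_t=\sigma(Z_s:s\le t)$ and let $\Pi_t$ be the conditional law of $Z_t$ given $\F_{t-1}$. We call $Z$ \emph{regular} if it is nonconstant, has finite variance, and its remote past $\bigcap_t\F_t$ is trivial. The last condition holds for any function of a stationary irreducible aperiodic Markov chain on a countable set.

Given independent copies $Z^{(1)},\ldots,Z^{(n)}$, a superscript $(i)$ marks a quantity computed from the $i$th copy. Put $S_t=\sum_iZ_t^{(i)}$ and $\G^n_t=\sigma(S_s:s\le t)$. The conditional law of $S_t$ given the pasts of all the copies is $\Pi_t^{(1)}*\cdots*\Pi_t^{(n)}$.

\begin{definition}(Additive process)
The process $Z$ is additive if $\Pi_t^{(1)}*\cdots*\Pi_t^{(n)}$ is $\G^n_{t-1}$-measurable for every $n\ge1$. It is additive of order $p$ if this law is a function of $(S_{t-1},\ldots,S_{t-p})$ for every $n\ge1$.
\end{definition}

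\begin{definition}(Compound autoregressive count process)
This is an $\N$-valued process $X$ with finite mean such that, for each $0<s\le1$,
\begin{equation}\label{car}
E(s^{X_t}\mid X_{t-1},X_{t-2},\ldots)=A_0(s)\prod_{j\ge1}A_j(s)^{X_{t-j}},
\end{equation}
where the $A_j(s)$ are positive constants with $\sum_j|\log A_j(s)|<\infty$.
\end{definition}

\begin{remark}
Formula (\ref{car}) is the infinite-order form of the definition of \citet{dgj06}. It covers the count models in the first paragraph of the Introduction, as well as the binomial AR(1) model of \citet{mck85}. Multiplying (\ref{car}) over independent copies shows that these processes are additive. So are iid sequences.
\end{remark}

Our construction uses a classical consequence of Poisson summation; see \citet[Section XIX.5]{fel71}, and \citet{wk08} for its role in quantization. We write $\widehat f$ for the characteristic function of a density $f$.

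\begin{lemma}\label{sample}
Let $f$ be a continuous probability density with $\widehat f(u)=0$ for $|u|\ge\pi$. For every real $y$, the numbers $f(k-y)$, $k\in\Z$, form a probability distribution, and
$$\sum_{k\in\Z}f(k-y)e^{iuk}=\widehat f(u)e^{iuy},\qquad|u|\le\pi.$$
\end{lemma}

\noindent{\bf Proof.} The right side vanishes at $\pm\pi$, so it defines a continuous periodic function. By Fourier inversion, its Fourier coefficients are the nonnegative numbers $f(k-y)$. Fej\'er's theorem at $u=0$ shows that they sum to one. The Fourier series therefore converges uniformly to the function. $\square$

\begin{definition}\label{defbl}(BLINAR($p$) process)
Suppose that $1-\sum_{j=1}^p\alpha_jx^j$ has no zeros in $|x|\le1$. Let $\sum_{j\ge0}\psi_jx^j$ be its reciprocal and put $\delta=\pi/\max_j|\psi_j|\le\pi$. Let $f$ be a strictly positive continuous density with finite variance such that $\widehat f(u)=0$ for $|u|\ge\delta$. The BLINAR($p$) process is the stationary Markov chain of order $p$ with
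$$P(Z_t=k\mid\F_{t-1})=f(k-\alpha_1Z_{t-1}-\cdots-\alpha_pZ_{t-p}),\qquad k\in\Z.$$
\end{definition}

\begin{remark}\label{example}
By Lemma \ref{sample}, no normalizing constant is needed. For $p=1$ we have $\delta=\pi$. The density $4\cos^2(\pi y/2)/\{\pi^2(1-y^2)^2\}$ is proportional to the square of $\int_{-\pi/2}^{\pi/2}e^{iuy}\cos u\,du$, so its convolution with any skew Laplace density is an admissible $f$. Rescaling gives examples for every $\delta$.
\end{remark}

\begin{proposition}\label{blinar}
Let $V$ be the real stationary AR($p$) process with coefficients $\alpha_j$ and innovation density $f$, and let $g$ be the continuous density of $V_t$.\\
(i) The BLINAR($p$) process exists, is unique in law and is regular, and $P(Z_t=k)=g(k)>0$ for all $k\in\Z$.\\
(ii) Each finite-dimensional characteristic function of $Z$ agrees with that of $V$ near the origin. If $f$ has moments of all orders, then $Z$ and $V$ have the same joint moments.\\
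(iii) The sum and the difference of independent BLINAR($p$) processes with the same coefficients are BLINAR($p$) processes with those coefficients. Moreover, $Z$ is additive of order $p$.
\end{proposition}

\noindent{\bf Proof.} Put $\varepsilon_t=Z_t-\sum_j\alpha_jZ_{t-j}$. Lemma \ref{sample} gives
\begin{equation}\label{resid}
E(e^{iu\varepsilon_t}\mid\F_{t-1})=\widehat f(u),\qquad|u|\le\pi.
\end{equation}
In particular, the conditional mean and variance of $\varepsilon_t$ are those of $f$.

Start the chain from fixed values $Z_0,\ldots,Z_{1-p}$. Then $Z_n=z_n+\sum_{j<n}\psi_j\varepsilon_{n-j}$, where $z_n$ is nonrandom and tends to zero. We claim that
$$E(e^{iuZ_n})=e^{iuz_n}\prod_{j<n}\widehat f(\psi_ju),\qquad|u|\le\pi.$$
For $|u|<\delta$ this follows from (\ref{resid}) by successive conditioning, since $|\psi_ju|\le\pi$. For $\delta\le|u|\le\pi$ both sides vanish, by (\ref{resid}) and $\psi_0=1$.

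The right side tends to $\widehat g(u)$, so $P(Z_n=k)\to g(k)$. These limits sum to one by Lemma \ref{sample}. They are positive because $g$ is the convolution of $f$ with a probability law. The chain of blocks of length $p$ is irreducible and aperiodic because $f>0$, and its laws are tight by what we have just shown. Hence it is positive recurrent. Its stationary marginal has characteristic function $\widehat g$ near zero, and so has finite variance. This proves (i).

In the stationary process $Z_t=\sum_j\psi_j\varepsilon_{t-j}$ in $L^2$, and successive conditioning in (\ref{resid}) gives (ii).

Let $Z'$ be independent of $Z$, with the same coefficients and density $f_2$. Given both pasts, the characteristic function of $Z_t\pm Z'_t$ on $[-\pi,\pi]$ is
$$\widehat f(u)\widehat f_2(\pm u)\exp\Big\{iu\sum_j\alpha_j(Z_{t-j}\pm Z'_{t-j})\Big\}.$$
By Lemma \ref{sample} this is a BLINAR($p$) transition law. The same computation with $n$ copies gives additivity of order $p$. $\square$\\

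The next proposition shows how thin the tails can be made. Its proof uses the classical product construction of \citet{ing34}.

\begin{proposition}\label{tails}
Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\int_1^\infty\omega(x)x^{-2}dx<\infty$. For any coefficients as in Definition \ref{defbl}, there is an admissible $f$ with moments of all orders for which $P(|Z_t|>x)=O(e^{-\omega(x)})$.
\end{proposition}

\noindent{\bf Proof.} Choose $\rho\in(0,1)$ and $K\ge2$ with $\sum_{j\ge1}|\psi_j|\rho^{-j}\le K/2$. Put $n_k=\lceil\omega(2^{k+2}K)\rceil+k^2$. The hypothesis gives $\sum_kn_k2^{-k}<\infty$, so we can choose $k_0$ with $6\sum_{k\ge k_0}n_k2^{-k}\le\delta$. Define
$$f_1(y)=\prod_{k\ge k_0}\left(\frac{\sin(3y/2^k)}{3y/2^k}\right)^{2n_k}.$$
This is the characteristic function of a sum of independent uniform variables, and that sum is bounded by $\delta$. It is nonnegative and entire, and $f_1(y)\le e^{-n_k}$ when $k\ge k_0$ and $|y|\ge2^k$. Hence it is integrable, and by inversion its Fourier transform vanishes for $|u|\ge\delta$.

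Let $f(y)$ be the density proportional to $\int_{-1/2}^{1/2}f_1(y-v)dv$. It is positive, since the zeros of $f_1$ are isolated. The bound on $f_1$ gives
\begin{equation}\label{fbound}
f(y)\le C_a(1+|y|)^{-a}e^{-\omega(K|y|)}\qquad\mbox{for every }a>0.
\end{equation}

Let $W=\sum_{j\ge1}\psi_j\xi_j$, with $\xi_j$ iid of density $f$. For $x\ge1$, (\ref{fbound}) yields
$$P(|W|>x/2)\le\sum_{j\ge1}P(|\xi_j|>x\rho^{-j}/K)\le C\sum_{j\ge1}\rho^je^{-\omega(x)}.$$
Since $g(k)=Ef(k-W)$ and $\sum_kf(k-W)=1$,
$$\sum_{|k|>x}g(k)\le P(|W|>x/2)+\sup_y\sum_{k:\,|k-y|>x/2}f(k-y)=O(e^{-\omega(x)}).\quad\square$$

\section{Additive functionals and endpoints}\label{sec3}

Throughout this section $Z$ is regular and additive. We show that every integrable nonnegative statistic that adds up over independent copies is a linear filter of the distances from $Z_t$ to the endpoints of its conditional support. We then reduce these two distances to a single count process.

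Put $m_t=E(Z_t\mid\F_{t-1})$, $e_t=Z_t-m_t$ and $\sigma^2=Ee_t^2$. The variable $Z_t$ is not $\F_{t-1}$-measurable, since otherwise all the $\F_t$ would coincide and be trivial. Hence $\sigma>0$. Let $d\ge1$ be the greatest common divisor of the differences $k-l$ over the pairs $k>l$ for which $\Pi_t(k)\Pi_t(l)>0$ with positive probability. Almost surely, $\Pi_t$ is carried by a coset of $d\Z$.

Define
$$\Hh_t=\Big\{F\in L^1(\F_t):\ \sum_{i=1}^nF^{(i)}\mbox{ is $\G^n_t$-measurable for every }n\Big\}.$$
These are increasing closed subspaces of $L^1$, and the time shift maps each onto the next. The space $\Hh_t$ contains the constants and the $Z_s$ with $s\le t$.

Call a measurable real functional $T$, defined on a convolution-closed class of laws, \emph{convolution-additive} if $T(P*Q)=T(P)+T(Q)$. The definition of an additive process gives
\begin{equation}\label{principle}
T\mbox{ convolution-additive and }T(\Pi_t)\in L^1\quad\Longrightarrow\quad T(\Pi_t)\in\Hh_{t-1}.
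\end{equation}
In particular, $m_t\in\Hh_{t-1}$ and $e_t\in\Hh_t$.

\begin{lemma}\label{slope}
For each $F\in\Hh_t$ there is a unique constant $c$, called the slope of $F$, such that $F-cZ_t\in\Hh_{t-1}$. If $F$ is integer-valued, then $cd\in\Z$.
\end{lemma}

\noindent{\bf Proof.} Write $F=F(w,Z_t)$, where $w=(Z_{t-1},Z_{t-2},\ldots)$. For $k>l$, let $E_{kl}$ be the set of pasts for which $\Pi_t(k)\Pi_t(l)>0$. On this set put
$$c_{kl}(w)=\frac{F(w,k)-F(w,l)}{k-l}.$$
Suppose that $E_{kl}$ and $E_{k'l'}$ have positive probability; the two pairs may coincide. Put $a=k-l$ and $a'=k'-l'$, and take $a+a'$ copies of $Z$. Condition the first $a'$ pasts to lie in $E_{kl}$ and the other $a$ pasts to lie in $E_{k'l'}$. The pasts remain independent.

At time $t$, the outcomes
$$(\underbrace{k,\ldots,k}_{a'},\underbrace{l',\ldots,l'}_{a})\qquad\mbox{and}\qquad(\underbrace{l,\ldots,l}_{a'},\underbrace{k',\ldots,k'}_{a})$$
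both have positive conditional probability, and they give the same $S_t$. Since $\sum_iF^{(i)}$ is a function of $(S_s)_{s\le t}$, we have almost surely
$$a\sum_{i\le a'}c_{kl}(w_i)-a'\sum_{i>a'}c_{k'l'}(w_i)=0.$$
A finite sum of independent variables is constant only if each term is constant. So $c_{kl}$ and $c_{k'l'}$ are constant on their sets, and the two constants are equal. Call the common value $c$. Then $F'=F-cZ_t$ is $\F_{t-1}$-measurable.

The variable $\Sigma=\sum_iF'^{(i)}$ is $\G^n_t$-measurable, and it is also a function of the $n$ pasts. By additivity, $S_t$ is conditionally independent of these pasts given $\G^n_{t-1}$. Therefore
$$\Sigma=E(\Sigma\mid\G^n_{t-1},S_t)=E(\Sigma\mid\G^n_{t-1}),$$
and $F'\in\Hh_{t-1}$. The slope is unique because $Z_t\notin\Hh_{t-1}$. If $F$ is integer-valued, then $c(k-l)\in\Z$ for all the pairs that define $d$, so $cd\in\Z$. $\square$\\

For $F\in\Hh_t$ with slope $c$, the lemma gives $E(F\mid\F_{t-1})=F-ce_t\in\Hh_{t-1}$. Iterating, we find constants $c_j$ such that
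$$E(F\mid\F_{t-j})-E(F\mid\F_{t-j-1})=c_je_{t-j},\qquad j\ge0.$$
Since the remote past is trivial, reverse martingale convergence gives
\begin{equation}\label{wold}
F=EF+\sum_{j\ge0}c_je_{t-j}\quad\mbox{in }L^1,\qquad\mbox{and hence }c_j\to0.
\end{equation}
We call the formal power series $\gamma_F(x)=\sum_jc_jx^j$ the \emph{symbol} of $F$. It vanishes only when $F$ is constant. Each coefficient depends continuously on $F$, because $|c_j|E|e_t|\le2E|F|$. Thus, if $X_t\in\Hh_t$ has time shifts $X_s$ and $h(x)=\sum_jh_jx^j$ has absolutely summable coefficients, then $h(B)X_t$ has symbol $h\gamma_X$. From now on $\psi$ denotes the symbol of $Z_t$, so $\psi_0=1$.

\begin{lemma}\label{finite}
Let $X_t\in\Hh_t$ be integer-valued with slope $1/d$. Suppose that $e_t-h(B)X_t$ is constant, where $\sum_j|h_j|<\infty$. Then $\varphi=\psi h$ is a polynomial with integer coefficients, $\varphi_0=d$, and $Z_t=z_0+\varphi(B)X_t$ for some $z_0\in\Z$.
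\end{lemma}

\noindent{\bf Proof.} Put $D_0=Z_t$. Suppose that $D_j\in\Hh_{t-j}$ is integer-valued. By Lemma \ref{slope}, its slope at time $t-j$ is $\varphi_j/d$ for some integer $\varphi_j$. Then $D_{j+1}=D_j-\varphi_jX_{t-j}$ is integer-valued and belongs to $\Hh_{t-j-1}$. Note that $\varphi_0=d$.

As an element of $\Hh_t$, the variable $D_j$ has a symbol divisible by $x^j$. So $\psi=\varphi\gamma_X$ as formal series, where $\varphi=\sum_j\varphi_jx^j$. The hypothesis gives $h\gamma_X=1$, whence $\varphi=\psi h$.

Since $\psi_j\to0$ and $h$ is absolutely summable, the integers $\varphi_j$ tend to zero. So $\varphi$ is a polynomial. Finally, $Z_t-\varphi(B)X_t$ has symbol zero and is therefore constant. $\square$\\

Let $\ell_t$ and $r_t$ be the infimum and the supremum of the support of $\Pi_t$. Define
$$L_t=Z_t-\ell_t,\qquad R_t=r_t-Z_t,$$
with values in $[0,\infty]$. Their means are positive, because $Z_t$ is not $\F_{t-1}$-measurable.

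Finite endpoints are convolution-additive. Hence, if $EL_t<\infty$, then $L_t\in\Hh_t$ by (\ref{principle}). In that case $L_t$ has slope $1$, takes values in $d\N$, and satisfies $P(L_t=0\mid\F_{t-1})>0$. The same holds for $R_t$, with slope $-1$. Replacing $Z$ by $-Z$ interchanges $L$ and $R$.

\begin{lemma}\label{cone}
Every nonnegative $F\in\Hh_t$ can be written as
$$F=\nu+\sum_{j\ge0}a_jL_{t-j}+\sum_{j\ge0}b_jR_{t-j},$$
with nonnegative constants $\nu,a_j,b_j$ and $\sum_j(a_j+b_j)<\infty$. The first sum is absent if $EL_t=\infty$, and the second is absent if $ER_t=\infty$. If $F$ takes values in $d\Z$, the $a_j$ and $b_j$ are integers.
\end{lemma}

\noindent{\bf Proof.} Write $F=cZ_t+F'$ with $F'\in\Hh_{t-1}$, and suppose first that $c>0$. Almost surely $ck+F'\ge0$ for every $k$ in the support of $\Pi_t$. So $\ell_t$ is finite, and
$$F=cL_t+D_1,\qquad D_1=c\ell_t+F'\ge0.$$
It follows that $EL_t<\infty$ and $D_1\in\Hh_{t-1}$. If $c<0$ we obtain $F=|c|R_t+D_1$ in the same way, and if $c=0$ we put $D_1=F$. When $F/d$ is integer-valued, Lemma \ref{slope} gives $c\in\Z$, and $D_1/d$ is again integer-valued.

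Repeating this step gives $F\ge D_1\ge D_2\ge\cdots\ge0$ with $D_j\in\Hh_{t-j}$. The limit is measurable with respect to the remote past, so it is a constant $\nu\ge0$. The coefficients are summable because $EF<\infty$ and the means of $L_t$ and $R_t$ are positive. $\square$

\begin{lemma}\label{generator}
Suppose that $EL_t<\infty$ or $ER_t<\infty$. After replacing $Z$ by $-Z$ if necessary, there is an $\N$-valued $X_t\in\Hh_t$ with slope $1/d$ and the following properties.\\
(i) $X_t$ is a constant plus a finite linear combination of integrable variables among the $L_s$ and $R_s$, $s\le t$.\\
(ii) Every nonnegative $F\in\Hh_{t-1}$ equals $\theta_0+\sum_{j\ge1}\theta_jX_{t-j}$ for some constants with $\sum_j|\theta_j|<\infty$.\\
(iii) If $X_t$ is unbounded and $F=E(X_t\mid\F_{t-1})$, these constants can be taken nonnegative.
\end{lemma}

\noindent{\bf Proof.} If only one mean is finite, we may assume that it is $EL_t$. Then $X_t=L_t/d$ has all the properties, by Lemma \ref{cone}.

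Suppose that both means are finite. The width $N_t=r_t-\ell_t$ belongs to $\Hh_{t-1}$ and takes values in $d\N$. Lemma \ref{cone} gives
\begin{equation}\label{width}
L_t+R_t=N_t=\nu+\sum_{j\ge1}a_jL_{t-j}+\sum_{j\ge1}b_jR_{t-j}.
\end{equation}
Here the $a_j$ and $b_j$ are summable nonnegative integers, so only finitely many are nonzero. Taking expectations,
$$\Big(1-\sum_ja_j\Big)EL_t+\Big(1-\sum_jb_j\Big)ER_t=\nu\ge0.$$
So either one of the two sequences vanishes, or both sum to one and $\nu=0$.

{\it Case 1: one sequence vanishes.} By symmetry, assume that all $b_j=0$, and put $X_t=L_t/d$. Equation (\ref{width}) expresses $R_t$ as a constant plus a finite filter of $X$. So (i) holds, and (ii) follows from Lemma \ref{cone}.

For (iii), suppose that $L_t$ is unbounded. By (\ref{width}) some $a_j$ is nonzero; let $q$ be the largest such index. Suppose that the expansion of $E(L_t\mid\F_{t-1})$ in Lemma \ref{cone} contains a term $\beta R_{t-j}$ with $\beta>0$ and $j\ge1$. Then
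$$\beta R_{t-j}\le E(L_t\mid\F_{t-1})\le N_t.$$
For any $M$, the event
$$\{L_{t-j-q}>M,\quad L_s=0\mbox{ for }t-j-q<s<t\}$$
has positive probability. On it, (\ref{width}) gives $N_t=\nu$ and $R_{t-j}>M$. This is a contradiction for large $M$. So the expansion contains no terms in $R$, which proves (iii).

{\it Case 2: $L_t+R_t=L_{t-i}+R_{t-k}$ for some $i,k\ge1$.} Let $v=\gcd(i,k)$ and
$$p_1(x)=\frac{1-x^i}{1-x^v},\qquad p_2(x)=\frac{1-x^k}{1-x^v}.$$
These polynomials have nonnegative coefficients and constant term one. The process $W_t=p_1(B)L_t+p_2(B)R_t$ satisfies $W_t=W_{t-v}$. It is therefore measurable with respect to the remote past, and equals a constant $W$. In particular, $L_t$ and $R_t$ are bounded.

Euclid's algorithm, applied to the exponents $i$ and $k$, gives integer polynomials $q_1,q_2$ with $q_1p_1+q_2p_2=1$. Put $Y_t=q_2(B)L_t-q_1(B)R_t$. Then
$$p_2(B)Y_t=L_t-q_1(1)W,\qquad p_1(B)Y_t=q_2(1)W-R_t.$$
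The variable $Y_t\in\Hh_t$ is bounded and takes values in $d\Z$, and the first identity shows that its slope is one. Let $X_t$ be $Y_t/d$ plus an integer large enough to make it nonnegative. Both $L$ and $R$ are finite filters of $X$ up to constants, so (ii) follows from Lemma \ref{cone}. Property (i) is clear, and (iii) is vacuous. $\square$

\section{Classification and tails}\label{sec4}

We begin with a dichotomy that needs no tail condition beyond finite variance.

\begin{theorem}\label{dichotomy}
Let $Z$ be regular and additive.\\
(A) If $EL_t<\infty$ or $ER_t<\infty$, then
\begin{equation}\label{ma}
Z_t=z_0+\varphi_0X_t+\cdots+\varphi_qX_{t-q},\qquad z_0,\varphi_j\in\Z,\quad\varphi_0\varphi_q\ne0,
\end{equation}
where $X$ is a compound autoregressive count process with the same filtration as $Z$.\\
(B) Otherwise, $E(e^{iue_t}\mid\F_{t-1})$ is nonrandom for $|u|\le1/\sigma$.
\end{theorem}

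\begin{remark}
In case (B), formula (\ref{wold}) represents $Z$ as a linear process whose innovations behave like iid variables at low frequencies. This is the mechanism (\ref{resid}) of the BLINAR process. We claim (B) only as a necessary condition.
\end{remark}

\noindent{\bf Proof of Theorem \ref{dichotomy}.} (A) Take $X$ from Lemma \ref{generator}. A change of sign of $Z$ does not affect the conclusion. Put $\lambda_t=E(X_t\mid\F_{t-1})$, a nonnegative element of $\Hh_{t-1}$. Then $\lambda_t=\theta_0+\sum_{j\ge1}\theta_jX_{t-j}$ with absolutely summable coefficients, and $e_t=d(X_t-\lambda_t)$. Lemma \ref{finite} gives (\ref{ma}) with
\begin{equation}\label{phi}
\varphi(x)=d\,\psi(x)\Big(1-\sum_{j\ge1}\theta_jx^j\Big).
\end{equation}
Since $X_t$ is $\F_t$-measurable, $X$ and $Z$ have the same filtration.

Fix $0<s\le1$ and put $K_t=-\log E(s^{X_t}\mid\F_{t-1})$. Jensen's inequality gives $0\le K_t\le\lambda_t\log(1/s)$, so $K_t$ is integrable. Write $X_t=Z_t/d+F'$ with $F'\in\Hh_{t-1}$. Then
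$$K_t=-\log\sum_k\Pi_t(k)s^{k/d}-F'\log s.$$
The law $\Pi_t$ is bounded below because $X_t\ge0$, and the first term is convolution-additive on such laws. Hence $K_t\in\Hh_{t-1}$ by (\ref{principle}). Applying Lemma \ref{generator}(ii) to $K_t$ and exponentiating gives (\ref{car}).

(B) By Lemma \ref{cone}, every element of $\Hh_{t-1}$ that is bounded below is constant. By (\ref{principle}) this applies to the variance of $\Pi_t$, which therefore equals $\sigma^2$. So $\chi_t(u)=E(e^{iue_t}\mid\F_{t-1})$ satisfies
$$|\chi_t(u)-1|\le\sigma^2u^2/2\le1/2,\qquad|u|\le1/\sigma.$$
Consider the laws with finite mean whose characteristic functions have no zeros on this interval. On this class, the continuous logarithm of the centered characteristic function, normalized to vanish at zero, adds under convolution. The real and imaginary parts of $\log\chi_t(u)$ are thus bounded elements of $\Hh_{t-1}$, and hence constants. $\square$

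\begin{theorem}\label{class}
Let $Z$ be a regular integer-valued process with a light tail in the sense of (\ref{light}). Then $Z$ is additive if and only if it has the form (\ref{ma}), where $X$ has finite mean and trivial remote past, and is either an iid integer sequence or a compound autoregressive count process.
\end{theorem}

For the necessity we use Levinson's gap theorem, in the following form \citep[Chapter VII]{koo88}. \emph{Let $\mu$ be a finite complex measure on $\mathbb R$ such that
$$\int_1^\infty x^{-2}\log|\mu|((x,\infty))\,dx=-\infty.$$
If the Fourier transform of $\mu$ vanishes on an interval of positive length, then $\mu=0$.}

For the sufficiency we need to recover $X$ from $Z$, even when $\varphi$ has zeros in the unit disc. That discrete noise can be recovered from a noninvertible moving average is a known phenomenon \citep{ssw80}. We prove the version that we use.

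\begin{lemma}\label{invert}
Let $Y$ be a sum of $n\ge1$ independent copies of an integer-valued process with finite mean and trivial remote past. Let $\varphi$ be a polynomial with $\varphi_0\ne0$. Then $Y$ and $\varphi(B)Y$ have the same filtration.
\end{lemma}

\noindent{\bf Proof.} We may assume that $\varphi$ has degree $q\ge1$. Apply the ergodic theorem to each copy. The limit is measurable with respect to the remote past of that copy, so almost surely
\begin{equation}\label{averages}
\frac1k\sum_{j=0}^{k-1}Y_{t-j\tau}\longrightarrow EY_t\qquad\mbox{for every integer }\tau\ge1.
\end{equation}
Let $Y'$ and $Y''$ be conditionally independent versions of $(Y_s)_{s\le t}$ given $(\varphi(B)Y_s)_{s\le t}$. Their difference $D$ is integer-valued and satisfies $\varphi(B)D_s=0$ for $s\le t$.

By Fatou's lemma, $\liminf_{s\to-\infty}\sum_{j=0}^{q-1}|D_{s-j}|<\infty$ almost surely. Hence some block $(D_s,\ldots,D_{s-q+1})$ occurs at two different times. Such a block determines the solution of the recurrence in both directions, so $(D_s)_{s\le t}$ is periodic. Using (\ref{averages}) for $Y'$ and $Y''$ along the period gives $D_t=0$. Thus the conditional law of $Y_t$ given $(\varphi(B)Y_s)_{s\le t}$ is a point mass. The other inclusion of $\sigma$-fields is obvious. $\square$\\

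\noindent{\bf Proof of Theorem \ref{class}.} Suppose that (\ref{ma}) holds with $X$ as stated. By Lemma \ref{invert}, each copy of $Z$ has the same filtration as the corresponding copy of $X$, and the same is true of the two sums. Moreover, $S_t-\varphi_0\sum_iX_t^{(i)}$ is $\G^n_{t-1}$-measurable. Since $X$ is additive, so is $Z$.

Conversely, let $Z$ be additive. In case (A) of Theorem \ref{dichotomy} there is nothing more to prove, so assume case (B). By symmetry we may suppose that the right tail is light.

Let $E_1,E_2\in\F_{t-1}$ have positive probability and be contained in $\{|m_t|\le M\}$ for some $M$. Put
$$\mu=P(e_t\in\cdot\mid E_1)-P(e_t\in\cdot\mid E_2).$$
Its Fourier transform vanishes on $[-1/\sigma,1/\sigma]$. Also $|\mu|((x,\infty))\le C\,P(Z_t>x-M)$, and neither $C$ nor the shift affects the divergence in (\ref{light}). Levinson's theorem gives $\mu=0$. Letting $M\to\infty$, we conclude that $e_t$ is independent of $\F_{t-1}$. So the $e_t$ are iid.

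Their common law is almost surely a translate of $\Pi_t$, so it is carried by $y_0+d\Z$ for some real $y_0$. Put
\begin{equation}\label{iidX}
X_t=(e_t-y_0)/d.
\end{equation}
This is an iid integer sequence, and $X_t\in\Hh_t$ has slope $1/d$. Lemma \ref{finite} with $h=d$ gives (\ref{ma}), with $\varphi=d\psi$. $\square$\\

We turn to processes of finite order. Part (i) of the next theorem shows that every such process that is unbounded in both directions is a convolution factor of one of the models of Section \ref{sec2}.

\begin{theorem}\label{threshold}
Let $\mathcal C_p$ be the class of regular processes that are additive of order $p$ and unbounded in both directions.\\
(i) For every $Z\in\mathcal C_p$ there is an independent BLINAR($p$) process $Z'$ such that $Z+Z'$ is a BLINAR($p$) process.\\
(ii) Every member of $\mathcal C_p$ with a light tail is iid.\\
(iii) Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, and let $\alpha_1,\ldots,\alpha_p$ be as in Definition \ref{defbl} and not all zero. There is a $Z\in\mathcal C_p$ with $m_t-\sum_j\alpha_jZ_{t-j}$ constant and $P(|Z_t|>x)=O(e^{-\omega(x)})$ if and only if
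$$\int_1^\infty\frac{\omega(x)}{x^2}\,dx<\infty.$$
\end{theorem}

\noindent{\bf Proof.} Let $Z\in\mathcal C_p$. Write $\Pi^{\mathbf z}$ for the value of $\Pi_t$ when $(Z_{t-1},\ldots,Z_{t-p})=\mathbf z$, where $\mathbf z$ ranges over the blocks of positive probability. If $T$ is convolution-additive, then for each $n$ the sum $\sum_{i=1}^nT(\Pi^{\mathbf z_i})$ depends only on $\sum_i\mathbf z_i$. So the map $(1,\mathbf z)\mapsto T(\Pi^{\mathbf z})$ respects all integer linear relations, and it extends to a linear form. Therefore $m_t$ is an affine function of $Z_{t-1},\ldots,Z_{t-p}$. The same holds for $\ell_t$ and $r_t$ whenever they are almost surely finite.

Suppose that case (A) holds, or that case (B) holds and $Z$ has a light tail. We then have (\ref{ma}), with $X$ given by Lemma \ref{generator} or by (\ref{iidX}). By Lemma \ref{generator}(i) and the previous paragraph, $X_t$ is a constant plus $\vartheta(B)Z_t$ for some polynomial $\vartheta$. Taking symbols gives $\psi=\varphi\vartheta\psi$, so $\varphi\vartheta=1$. Hence $\varphi$ is constant and $Z_t=z_0+\varphi_0X_t$. In case (A) this makes $Z$ bounded on one side, which is excluded. So case (B) always holds, and under a light tail $Z$ is iid. This proves (ii).

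For (i), write $m_t=\alpha_0+\sum_{j=1}^p\alpha_jZ_{t-j}$. Taking symbols gives $(1-\sum_{j\ge1}\alpha_jx^j)\psi(x)=1$. Since $\psi_j\to0$, the series $\psi$ converges in the open unit disc and is $o(1/(1-|x|))$ at its boundary. So the polynomial has no zeros in the closed disc.

Let $Z'$ be an independent BLINAR($p$) process with these coefficients, whose density satisfies $\widehat f(u)=0$ for $|u|\ge\min(\delta,1/\sigma)$; see Remark \ref{example}. By (B), the characteristic function of $Z_t+Z_t'$ on $[-\pi,\pi]$, given both pasts, is
$$\widehat f(u)\,E\big(e^{iu(\alpha_0+e_t)}\big)\exp\Big\{iu\sum_{j=1}^p\alpha_j(Z_{t-j}+Z'_{t-j})\Big\}.$$
This is the BLINAR($p$) transition law whose density is the convolution of $f$ with the law of $\alpha_0+e_t$.

For (iii), Propositions \ref{blinar} and \ref{tails} give the process when the integral converges. When it diverges, any such process has a light tail and is iid by (ii). Its conditional mean is then constant, which forces $\alpha_1=\cdots=\alpha_p=0$. $\square$

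\section{Application}\label{sec5}

We now return to the first-order models that motivated the paper. One might hope to escape Theorem \ref{threshold} by keeping the AR(1) conditional mean and letting the rest of the conditional law depend on the whole past. Whether this works depends on the sign of the coefficient.

\begin{theorem}\label{sign}
Let $|\alpha|<1$. There is a regular additive process that has a light tail, is unbounded in both directions, and satisfies $E(Z_t\mid\F_{t-1})=\alpha_0+\alpha Z_{t-1}$ for some $\alpha_0$, if and only if $\alpha\le0$.
\end{theorem}

\noindent{\bf Proof.} Suppose that such a process exists with $\alpha>0$. Its symbol is $\psi(x)=1/(1-\alpha x)$. In case (B), the proof of Theorem \ref{class} shows that $d\psi$ is a polynomial, which is false. So case (A) holds.

Since $Z$ is unbounded, so is $X$. By Lemma \ref{generator}(iii), after a possible change of sign of $Z$, formula (\ref{phi}) holds with all $\theta_j\ge0$. It gives
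$$\varphi_k=d\,\alpha^k\Big(1-\sum_{j=1}^k\theta_j\alpha^{-j}\Big),\qquad k\ge0.$$
The bracket is nonincreasing in $k$, and it vanishes for large $k$ because $\varphi$ is a polynomial. Hence all $\varphi_k\ge0$. As $X$ is nonnegative, $Z$ is bounded on one side, a contradiction.

For $\alpha=0$, take an iid discrete Laplace sequence. For $\alpha<0$, choose integers $k>l\ge1$ with $\beta=l/k\ge|\alpha|$, and put $\theta_1=\alpha+\beta$ and $\theta_2=-\alpha\beta$. Then
$$1-\theta_1x-\theta_2x^2=(1-\alpha x)(1-\beta x),\qquad\theta_1,\theta_2\ge0,\qquad\theta_1+\theta_2<1.$$
Let $X$ be the stationary INAR(2) process of \citet{dl91}, with independent binomial thinnings of parameters $\theta_1,\theta_2$ and Poisson innovations of mean one. Put $Z_t=kX_t-lX_{t-1}$. The chain $(X_{t-1},X_t)$ is irreducible and aperiodic on $\N^2$, so $Z$ has trivial remote past and is unbounded in both directions.

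To bound the tails, let $Y_j$ be the contribution to $X$ of one immigrant $j$ steps after arrival. The total $Y=\sum_jY_j$ is the progeny of a subcritical branching process with at most two children per individual, so it has an exponential moment. For small $v>0$,
$$\log Ee^{vX_t}=\sum_{j\ge0}E(e^{vY_j}-1)\le E(e^{vY}-1)<\infty.$$
Thus $Z$ is regular and both its tails are light. By Theorem \ref{class} it is additive, and by Lemma \ref{invert} it has the same filtration as $X$. Finally,
$$Z_t-\alpha Z_{t-1}=k(X_t-\theta_1X_{t-1}-\theta_2X_{t-2})$$
has conditional mean $k$. $\square$\\

Recall the setting of \citet{bb13}. The processes $X$ and $Y$ are independent NGINAR(1) processes with geometric marginals of means $\mu_1,\mu_2>0$. Their counting variables are geometric with mean $\alpha$, where $0<\alpha\le\min_i\mu_i/(1+\mu_i)$. The STINAR(1) process is identified there with $Z=X-Y$, and Proposition 2.4(i) of that paper states that it is Markovian. Part (i) below corrects this statement. Part (ii) shows that no change of construction can restore the distributive law.

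\begin{proposition}
(i) The process $Z=X-Y$ is not a first-order Markov chain.\\
(ii) No regular process with skew discrete Laplace or Skellam marginals (both parameters positive) and conditional mean $\alpha_0+\alpha Z_{t-1}$, $0<\alpha<1$, is additive. This includes $X-Y$, the Markov chain with the same one-step transition probabilities, and the positively correlated process of \citet{free10}.
\end{proposition}

\noindent{\bf Proof.} These marginals have support $\Z$ and exponential moments, so (ii) follows from Theorem \ref{sign}.

For (i), put $M_t=\min(X_t,Y_t)$. Since $X_t$ and $Y_t$ are independent and geometric, $M_t$ is independent of $Z_t$ and has mean $\kappa=\mu_1\mu_2/(1+\mu_1+\mu_2)<\mu_2$. Given the latent processes up to time $t$, the variable $Z_{t+1}$ has mean $\alpha_0+\alpha Z_t$ and variance $C+\alpha(1+\alpha)(X_t+Y_t)$, for a constant $C$. Hence
$$\Var(Z_{t+1}\mid Z_t,Z_{t-1})=C+\alpha(1+\alpha)\{|Z_t|+2E(M_t\mid Z_t,Z_{t-1})\}.$$
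If $Z$ were Markov, we would have $E(M_t\mid Z_t,Z_{t-1})=E(M_t\mid Z_t)=\kappa$. This would give $E(M_t\mid Z_{t-1}=z)=\kappa$ for every $z$.

Given $Z_{t-1}=z\ge0$, we have $Y_{t-1}=M_{t-1}$. So the conditional law of $Y_t$ does not depend on $z$, and its mean is $\alpha\kappa+(1-\alpha)\mu_2$. On the other hand, $X_{t-1}\ge z$, so $X_t\to\infty$ in conditional probability as $z\to\infty$. Therefore
$$\lim_{z\to\infty}E(M_t\mid Z_{t-1}=z)=\alpha\kappa+(1-\alpha)\mu_2>\kappa,$$
a contradiction. $\square$

\begin{thebibliography}{99}
\bibitem[Aknouche et al.(2026)]{afg26} Aknouche, A., Francq, C. and Goto, Y. (2026). Mixed difference integer-valued GARCH model for $\Z$-valued time series. arXiv:2603.13784.
\bibitem[Al-Osh and Alzaid(1987)]{aa87} Al-Osh, M.A. and Alzaid, A.A. (1987). First-order integer-valued autoregressive (INAR(1)) process. {\it J. Time Ser. Anal.} 8, 261--275.
\bibitem[Barreto-Souza and Bourguignon(2013)]{bb13} Barreto-Souza, W. and Bourguignon, M. (2013). A skew true INAR(1) process with application. arXiv:1306.0156.
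\bibitem[Darolles et al.(2006)]{dgj06} Darolles, S., Gourieroux, C. and Jasiak, J. (2006). Structural Laplace transform and compound autoregressive models. {\it J. Time Ser. Anal.} 27, 477--503.
\bibitem[Du and Li(1991)]{dl91} Du, J.-G. and Li, Y. (1991). The integer-valued autoregressive (INAR($p$)) model. {\it J. Time Ser. Anal.} 12, 129--142.
\bibitem[Duffie et al.(2003)]{dfs03} Duffie, D., Filipovi\'c, D. and Schachermayer, W. (2003). Affine processes and applications in finance. {\it Ann. Appl. Probab.} 13, 984--1053.
\bibitem[Feller(1971)]{fel71} Feller, W. (1971). {\it An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
\bibitem[Ferland et al.(2006)]{flo06} Ferland, R., Latour, A. and Oraichi, D. (2006). Integer-valued GARCH process. {\it J. Time Ser. Anal.} 27, 923--942.
\bibitem[Freeland(2010)]{free10} Freeland, R.K. (2010). True integer value time series. {\it AStA Adv. Stat. Anal.} 94, 217--229.
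\bibitem[Ingham(1934)]{ing34} Ingham, A.E. (1934). A note on Fourier transforms. {\it J. London Math. Soc.} 9, 29--32.
\bibitem[Kachour and Yao(2009)]{ky09} Kachour, M. and Yao, J.F. (2009). First-order rounded integer-valued autoregressive (RINAR(1)) process. {\it J. Time Ser. Anal.} 30, 417--448.
\bibitem[Kim and Park(2008)]{kp08} Kim, H.-Y. and Park, Y. (2008). A non-stationary integer-valued autoregressive model. {\it Statist. Papers} 49, 485--502.
\bibitem[Kirchner(2016)]{kir16} Kirchner, M. (2016). Hawkes and INAR($\infty$) processes. {\it Stochastic Process. Appl.} 126, 2494--2525.
\bibitem[Kohn(1982)]{kohn82} Kohn, R. (1982). When is an aggregate of a time series efficiently forecast by its past? {\it J. Econometrics} 18, 337--349.
\bibitem[Koosis(1988)]{koo88} Koosis, P. (1988). {\it The Logarithmic Integral I}. Cambridge University Press.
\bibitem[Kr\"uhner and Larsson(2018)]{kl18} Kr\"uhner, P. and Larsson, M. (2018). Affine processes with compact state space. {\it Electron. J. Probab.} 23.
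\bibitem[McKenzie(1985)]{mck85} McKenzie, E. (1985). Some simple models for discrete variate time series. {\it Water Resour. Bull.} 21, 645--650.
\bibitem[Risti\'c et al.(2009)]{rbn09} Risti\'c, M.M., Bakouch, H.S. and Nasti\'c, A.S. (2009). A new geometric first-order integer-valued autoregressive (NGINAR(1)) process. {\it J. Statist. Plann. Inference} 139, 2218--2226.
\bibitem[Shepp et al.(1980)]{ssw80} Shepp, L.A., Slepian, D. and Wyner, A.D. (1980). On prediction of moving-average processes. {\it Bell System Tech. J.} 59, 367--415.
\bibitem[Shiga and Watanabe(1973)]{sw73} Shiga, T. and Watanabe, S. (1973). Bessel diffusions as a one-parameter family of diffusion processes. {\it Z. Wahrsch. Verw. Gebiete} 27, 37--46.
\bibitem[Steutel and van Harn(1979)]{sv79} Steutel, F.W. and van Harn, K. (1979). Discrete analogues of self-decomposability and stability. {\it Ann. Probab.} 7, 893--899.
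\bibitem[Wei{\ss} and Zhu(2024)]{wz24} Wei{\ss}, C.H. and Zhu, F. (2024). Mean-preserving rounding integer-valued ARMA models. arXiv:2402.15772.
\bibitem[Widrow and Koll\'ar(2008)]{wk08} Widrow, B. and Koll\'ar, I. (2008). {\it Quantization Noise}. Cambridge University Press.
\bibitem[Wolpert and Brown(2021)]{wb21} Wolpert, R.L. and Brown, L.D. (2021). Markov infinitely-divisible stationary time-reversible integer-valued processes. arXiv:2105.14591.
\end{thebibliography}

\end{document}
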